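# GLOBALLY MINIMIZING CONCAVE FUNCTIONS OVER CONVEX BODIES IN $(C/\varepsilon)^{(n-1)/2}$ STEPS

Claude

*Autonomous unpublished manuscript*

Hoffman's supporting hyperplane method for minimizing a concave function over a convex body in $\mathbb R^n$, $n\ge2$, is analyzed with the dimension treated as a variable. If the line searches start at the centroid, at most $30n(n+1)^2(4e/\varepsilon)^{(n-1)/2}$ iterates have relative infeasibility $\varepsilon$ or more, whatever the body, the objective and the initial polytope. For another starting point, $4e$ is multiplied by a measure of its eccentricity. From the centroid, the resulting worst-case number of steps for a given scaled error is optimal among line search methods up to a factor $2^{O(n)}$. The proof rests on a packing bound for indefinite quadratic forms. Given inner and outer balls for the body, a second deterministic method attains a bound of the same form with polynomial storage and polynomial average work per step.

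*Key words:* Concave Programming, Global Optimization, Outer Approximation, Oracle Complexity, Polytope Approximation.

## 1. Introduction

We study the problem

$$\mathrm P:\qquad \text{minimize } f(x)\quad\text{over } x\in S,$$

where $f:\mathbb R^n\to\mathbb R$ is concave, $n\ge2$, and $S$ is a compact convex set with a known interior point $p$. The optimal value is denoted by $f^*$. No differentiability is assumed.

The set is examined by *line searches*. Given $x$, a line search returns the last feasible point of the segment from $p$ to $x$. If $x\notin S$, it also returns a hyperplane supporting $S$ at that point.

Hoffman [13] adapted the supporting hyperplane method of convex programming (see Veinott [23]) to P, and proved that every limit point of the iterates is a global solution. Later convergence theorems, collected by Horst and Tuy [14], allow more general cuts and weaker hypotheses.

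Rates are known for related methods. The packing argument of Dudley [10] and Bronshtein and Ivanov [6] yields $O(\varepsilon^{-(n-1)/2})$ steps for Kamenev's adaptive approximation schemes [16] and for a method of vector optimization [1]. Pirani [19] obtains $O(\varepsilon^{-d/2})$ cuts for smooth d.c. programs with curvature in $d$ directions. The constants in these bounds depend on the data. If $S$ lies between concentric balls of radii $r$ and $R$, the packing argument gives $(CR/(r\varepsilon))^{(n-1)/2}$. Even in the best coordinates $R/r$ can equal $n$, so the constant can be of order $n^{n/2}$.

More is known about the existence of good approximating polytopes. Improving a bound of Barvinok [4], Naszódi, Nazarov and Ryabogin [18] showed by random sampling that $(C/\varepsilon)^{(n-1)/2}$ vertices suffice, with an unspecified absolute constant $C$. Arya, da Fonseca and Mount [2] gave a proof by coverings, together with a randomized construction. These results do not bound the number of cuts when the objective dictates them. Among deterministic constructions in polynomial space, the best known to us is Dadush's net [7], which has $(C/\varepsilon)^n$ points.

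To state our results, put

$$\Delta(q)=\max_{z\in S}\,[f(z)-f(2z-q)]\qquad(q\in S).$$

This nonnegative, affinely invariant quantity is the scale in which errors are measured. If $f$ has Lipschitz constant $L$, then $\Delta(q)\le L\operatorname{diam}S$. If $-f$ is a norm, then $\Delta(q)\le2|f^*|$. Also let $c$ be the centroid of $S$, and let $\kappa\ge1$ be the least number for which

$$p\in c+(1-1/\kappa)(S-c).$$

Thus $\kappa=1$ when $p=c$.

The main result is that, for $0<\varepsilon\le\frac12$, Hoffman's unmodified algorithm certifies an error of at most $\varepsilon\Delta(p)/(1-\varepsilon)$ within

$$1+30\,n(n+1)^2\,(4e\kappa/\varepsilon)^{(n-1)/2}$$

steps. The order of magnitude in [18] is therefore attained, with an explicit constant, by every run that starts from the centroid. A standard example shows that no line search method, even a randomized one, can replace $4e$ by a number below $\frac12$. We do not close the gap between these two constants.

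This bound counts steps, and the steps become more expensive as vertices accumulate. Our second result removes that growth. Given inner and outer balls for $S$, a deterministic method with polynomial storage reaches error $\varepsilon\Delta(q)$, for some $q\in S$, at a total cost of $(C/\varepsilon)^{(n-1)/2}$ times a polynomial. This halves the exponent obtainable from the nets of [7]. The second method does solve convex programs, and its absolute constant $C$ is not explicit.

Section 2 recalls the algorithm and proves the main result. Section 3 gives the example behind the lower bound. Section 4 treats the choice of $p$, storage and total work.

## 2. The algorithm

A concave function attains its minimum over a polytope at a vertex. The vertices of an enclosing polytope therefore supply a lower bound for P, and line searches supply upper bounds. The method of [13] alternates between the two.

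**Step 0.** Choose a polytope $S^0\supseteq S$ and put $u^0=f(p)$.

**Step $k$** ($k=1,2,\dots$). Choose a vertex $x^k$ minimizing $f$ over $S^{k-1}$. Find the least $\lambda_k\in[0,1]$ for which

$$z^k=(1-\lambda_k)x^k+\lambda_kp\in S,$$

and put $u^k=\min\{u^{k-1},f(z^k)\}$. If $\lambda_k=0$, stop. Otherwise obtain $S^k$ by intersecting $S^{k-1}$ with a halfspace that supports $S$ at $z^k$.

At every step $f(x^k)\le f^*\le u^k$. We call $\lambda_k$ the *relative infeasibility* of $x^k$.

Two lemmas precede the theorem. For a positive definite form, the first is a weaker version of Rankin's packing bound [20]. What matters here is that negative directions of the form do not enter the bound. The proof was suggested by the exchange of entropy for covariance in stochastic localization [11], but it uses no result of that theory.

**Lemma 1.** *Let $Q$ be a real quadratic form with at most $d$ positive eigenvalues, $d\ge1$. Suppose that points $\xi_1,\dots,\xi_N$ satisfy $Q(\xi_j-\xi_k)\ge\delta>0$ for all $j\ne k$. Then*

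$$N\le2(d+1)^2\Big(\frac{e\bar v}{2}\Big)^{d/2},\qquad\text{where}\quad \bar v=\frac1N+\frac1{\delta N^2}\sum_{j,k}Q(\xi_j-\xi_k).$$

**Proof.** The case $N=1$ is immediate, so let $N\ge2$. Put $D_{jk}=Q(\xi_j-\xi_k)/\delta$ and $A=D+I$. Every entry of $A$ is at least 1. For a probability vector $\pi$, define

$$H(\pi)=-\sum_j\pi_j\log\pi_j,\qquad v(\pi)=\pi^TA\pi\ge1.$$

The function

$$G(v)=\frac d2\log v-\frac1{2v}$$

is increasing and concave, and $2vG'(v)=d+1/v$.

Let $\pi$ maximize $H(\pi)-G(v(\pi))$. All its coordinates are positive, since $-t\log t$ has infinite slope at 0. Write $v=v(\pi)$ and $\mu=\max_j\pi_j$.

We first show that $\mu\ge(d+1)^{-2}$. Give $\mathbb R^N$ the Euclidean structure $\|\psi\|_\pi^2=\sum_j\psi_j^2/\pi_j$, and let $\Psi=\{\psi:\sum_j\psi_j=0\}$. For $\psi\in\Psi$, the second-order condition at the maximum reads

$$-\|\psi\|_\pi^2-2G'(v)\,\psi^TA\psi-G''(v)(2\psi^TA\pi)^2\le0.$$

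Since $G''\le0$ and $\sum_j\psi_j^2\le\mu\|\psi\|_\pi^2$, it follows that

$$-\psi^TD\psi\le\Big(\frac{v}{d+1/v}+\mu\Big)\|\psi\|_\pi^2\qquad(\psi\in\Psi).\tag{1}$$

On $\Psi$ we have $-\psi^TD\psi=(2/\delta)\,Q(\sum_j\psi_j\xi_j)$. So the form on the left of (1) has at most $d$ positive eigenvalues on $\Psi$.

Next we compute the trace of this form. The vectors $\sqrt{\pi_j}\,e_j$ are an orthonormal basis of $\mathbb R^N$, and $D_{jj}=0$. Hence the trace on $\mathbb R^N$ is zero. The vector $\pi$ is a unit normal to $\Psi$, so the trace on $\Psi$ is

$$\pi^TD\pi=v-\sum_j\pi_j^2\ge v-\mu.$$

A trace is at most the sum of the positive eigenvalues. By (1),

$$v-\mu\le d\Big(\frac v{d+1/v}+\mu\Big).$$

Rearranging gives $(d+1)\mu\ge1/(d+1/v)\ge1/(d+1)$, as claimed.

The first-order condition says that $-\log\pi_j-2G'(v)(A\pi)_j$ does not depend on $j$. Averaging with weights $\pi_j$ shows that its value is $H(\pi)-2G'(v)v$. Choose $j$ with $\pi_j=\mu$. Since $(A\pi)_j\ge1$,

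$$H(\pi)\le2\log(d+1)+(d+1/v)(1-1/v).$$

Therefore

$$H(\pi)-G(v)\le2\log(d+1)+d\Big(1-\frac1v-\frac12\log v\Big)+\frac1v\Big(\frac32-\frac1v\Big).$$

The coefficient of $d$ is largest at $v=2$, where it equals $\frac12\log(e/2)$. The last term is at most $9/16<\log2$.

By maximality, the resulting bound holds also for the uniform vector, which has $H=\log N$ and $v=\bar v$. Since $G(\bar v)\le\frac d2\log\bar v$, the lemma follows. ∎

We write $S^\circ=\{y:y\cdot x\le1\text{ for all }x\in S\}$. The next proof uses the midpoint averaging familiar from the study of measures of symmetry [21].

**Lemma 2.** *Let $S$ have centroid $0$, and let $0<\delta\le1$. Suppose that $z_j\in S$ and $y_j\in S^\circ$ satisfy $y_j\cdot z_j=1$ for $j=1,\dots,N$, and that*

$$b_{jk}:=2-y_j\cdot z_k-y_k\cdot z_j\ge\delta\qquad(j\ne k).$$

*Then $N\le30\,n(n+1)^2(4e/\delta)^{(n-1)/2}$.*

**Proof.** We may assume $N>n2^n$, since otherwise the bound holds.

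The form

$$Q(z,y)=z\cdot y=\tfrac14|z+y|^2-\tfrac14|z-y|^2$$

on $\mathbb R^{2n}$ has $n$ positive eigenvalues. With $\xi_j=(z_j,y_j)$, expansion gives

$$Q(t\xi_j-t'\xi_k)=(t-t')^2+tt'\,b_{jk}.\tag{2}$$

Put $\ell=\lceil1/(n\sqrt\delta)\rceil$ and $t_i=1+i\sqrt\delta$ for $0\le i<\ell$. These numbers lie in $[1,1+1/n]$.

Let $I$ be a set of $m\ge1$ indices, and let $b(I)=m^{-2}\sum_{j,k\in I}b_{jk}$. By (2), the $m\ell$ points $t_i\xi_j$, $j\in I$, satisfy the hypothesis of Lemma 1 with $d=n$. Hence

$$\Big(\frac{m\ell}{2(n+1)^2}\Big)^{2/n}\le\frac e2\Big[\frac1m+\frac{n^{-2}+(1+1/n)^2\,b(I)}{\delta}\Big].\tag{3}$$

We apply (3) to a random set of indices. Let $J$ be uniform on $\{1,\dots,N\}$, let $U$ be uniform on $S$ and independent of $J$, and put $W=(z_J+U)/2\in S$. Define

$$I(w)=\{j:2w-z_j\in S\},\qquad m(w)=|I(w)|.$$

The density of $W$ is $2^nm(w)/(N\operatorname{vol}S)$. Given $W=w$, the index $J$ is uniform on $I(w)$. The formula for the density and Jensen's inequality give

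$$\mathbb E\,\frac1{m(W)}\le\frac{2^n}N<\frac1n,\qquad \mathbb E\,m(W)^{2/n}\ge\Big(\frac N{2^n}\Big)^{2/n}.\tag{4}$$

For $j,k\in I(w)$, the points $U_j=2w-z_j$ and $U_k=2w-z_k$ lie in $S$. Thus

$$1-y_j\cdot z_k=y_j\cdot(z_j-z_k)=y_j\cdot(U_k-U_j)\le1-y_j\cdot U_j.$$

Averaging over $j$ and $k$ yields $b(I(w))\le2\,\mathbb E[1-y_J\cdot U\mid W=w]$. Since $U$ has mean zero and is independent of $J$,

$$\mathbb E\,b(I(W))\le2.\tag{5}$$

Take expectations in (3), and use (4), (5) and $\delta\le1$:

$$\Big(\frac{N\ell}{2^{n+1}(n+1)^2}\Big)^{2/n}\le\frac e\delta\Big[\frac1{2n}+\frac1{2n^2}+\Big(1+\frac1n\Big)^2\Big]\le\frac e\delta\Big(1+\frac1n\Big)^3.$$

Finally, $1/\ell\le n\sqrt\delta$ and $(1+1/n)^{3n/2}\le e^{3/2}$. Therefore

$$N\le4e^2\,n(n+1)^2(4e/\delta)^{(n-1)/2},$$

and $4e^2<30$. ∎

**Theorem 1.** *Let the algorithm be applied to P with any initial polytope and any choice of minimizing vertices and supporting halfspaces. For every $\varepsilon\in(0,1]$, the number of steps with $\lambda_k\ge\varepsilon$ is at most*

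$$N(\varepsilon)=30\,n(n+1)^2\Big(\frac{4e\kappa}{\varepsilon}\Big)^{(n-1)/2}.$$

*If $\varepsilon\le\frac12$, then some step $k\le N(\varepsilon)+1$ satisfies*

$$f(x^k)\le f^*\le u^k\le f(x^k)+\frac{\varepsilon}{1-\varepsilon}\,\Delta(p).$$

**Proof.** Place the origin at the centroid. The cut made at step $j$ can then be written $y_j\cdot x\le1$, with $y_j\in S^\circ$ and $y_j\cdot z^j=1$. By the definition of $\kappa$, we have $y_j\cdot p\le1-1/\kappa$.

Let $j<k$ be two steps with relative infeasibility at least $\varepsilon$. Since $x^k$ satisfies the cut of step $j$,

$$y_j\cdot z^k\le(1-\lambda_k)+\lambda_k(1-1/\kappa)\le1-\varepsilon/\kappa.$$

Also $y_k\cdot z^j\le1$. So Lemma 2 applies, with $\delta=\varepsilon/\kappa$, to every finite set of such steps. This proves the first assertion.

It follows that $\lambda_k<\varepsilon$ at some step $k\le N(\varepsilon)+1$. Suppose $\varepsilon\le\frac12$ and put $\theta=\lambda_k/(1-\lambda_k)\in[0,1]$. Then

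$$x^k=(1-\theta)z^k+\theta(2z^k-p).$$

By concavity, $f(x^k)\ge f(z^k)-\theta\Delta(p)$. Since $u^k\le f(z^k)$ and $\theta\le\varepsilon/(1-\varepsilon)$, the second assertion follows. ∎

Theorem 1 contains the convergence theorem of [13]. In an infinite run it gives $\lambda_k\to0$, so every limit point of $\{x^k\}$ is feasible. Such a point is optimal because $f$ is continuous and $f(x^k)\le f^*$.

The bound $N(\varepsilon)$ uses only the fact that $x^k\in S^{k-1}$. It therefore remains valid when the subproblems are solved inexactly or have additional constraints, such as integrality.

## 3. An example

The following example shows how far Theorem 1 could be improved. It uses the classical device of hiding a spike on a ball (compare [3, 5]), and no novelty is claimed for it.

Let $B$ be the Euclidean unit ball, $f(x)=-|x|$, $p=0$ and $0<\eta<1$. For a unit vector $v$, put

$$S_v=\operatorname{conv}\big(B\cup\{\pm v/(1-\eta)\}\big).$$

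Here $\kappa=1$ and $\Delta(p)=-f^*=1/(1-\eta)$.

**Theorem 2.** *Consider a possibly randomized method that learns about the feasible set only through at most $T$ line searches. Suppose that on every $S_v$ it returns, with probability at least $\frac12$, a feasible point with error less than $\eta\Delta(p)$. Then*

$$T+1\ge\tfrac12\,(2\eta)^{-(n-1)/2}.$$

**Proof.** Say that a unit vector $u$ *detects* $v$ if $|u\cdot v|>1-\eta$. If it does not, then $u\cdot x\le1$ on $S_v$. The boundary point of $S_v$ in direction $u$ is then $u$ itself, and the only supporting hyperplane there is that of $B$.

Fix $u$ and choose $v$ uniformly on the sphere. The detected vectors form two caps with base radius $\rho=\sqrt{1-(1-\eta)^2}\le\sqrt{2\eta}$. Each cap lies in the half-ball with the same base. By monotonicity of surface area for convex bodies, its area is at most that of a hemisphere of radius $\rho$. So the probability of detection is at most $\rho^{n-1}$.

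Now fix the random choices of the method and answer its searches as for $B$. The searches and the output determine at most $T+1$ directions. If none detects $v$, the same run occurs on $S_v$. Its output is then infeasible, or has norm at most 1 and hence error at least $\eta\Delta(p)$. Averaged over $v$ and the random choices, the probability of success is thus at most $(T+1)(2\eta)^{(n-1)/2}$. ∎

For $\kappa=1$ and small tolerances, the upper and lower bounds have the same exponent $(n-1)/2$. Their bases differ by a factor that tends to $8e$.

## 4. Computational considerations

The centroid need not be known exactly. A convex body with covariance matrix $\Sigma$ contains the ellipsoid $(x-c)^T\Sigma^{-1}(x-c)\le1$ [15]. If $p$ is the mean of $m$ independent uniform points of $S$, this quadratic has expectation $n/m$ at $p$. With $m=100n(n+1)^2$, Markov's inequality gives $\kappa\le1+1/n$ with probability at least $0.99$. In that event $N(\varepsilon)$ is at most $\sqrt e$ times its value at the centroid.

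The more serious expense is the growing list of cuts and vertices. We now show that it can be avoided deterministically. In Lemma 2, the positive part of the form depends only on the sum $z+y$. This sum is Minty's parameter [17] for the pair $(z,y)$, and the method below searches a grid of its values. The construction is a relative of that in [6, 10], with the unit normal replaced by the polar point $y$.

**Preliminary definitions.** Assume that $S$ contains the ball of radius $r$ about $p$ and lies in the ball of radius $R$ about $p$, with $r$ and $R$ known. The *cost* of a method counts real arithmetic operations, line searches and evaluations of $f$. Its *storage* is the number of reals it holds. *Polynomial* means bounded by a fixed polynomial in $n$ and $\log(2R/(r\varepsilon))$. We write $\operatorname{cov}(K,K')$ for the least number of translates of $K'$ that cover $K$.

A line search is a separation oracle for $S$. The ellipsoid method [12] therefore provides weak membership oracles for projections of $S$ at polynomial cost.

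**Theorem 3** (Dadush [7] for (a); Dadush and Vempala [8] for (b)). *Let a convex body $K\subset\mathbb R^d$ be given by a weak membership oracle and by inner and outer balls. The following can be computed deterministically, in polynomial space and in time $2^{O(d)}$ times a polynomial in the input length:*

*(a) a point $o$ with $\operatorname{vol}(K\cap(2o-K))\ge4^{-d}\operatorname{vol}K$;*

*(b) an ellipsoid $E$ centered at $0$ with $\operatorname{cov}(K,E)\le a^d$ and $\operatorname{cov}(E,K)\le a^d$, where $a$ is an absolute constant.*

Part (a) is the computation of an approximate Kovner–Besicovitch point. The largest possible volume of the intersection is at least $2^{-d}\operatorname{vol}K$, and it is approximated within a factor $2^d$. The ellipsoid in (b) is Milman's M-ellipsoid.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Suppose that $r$ and $R$ are known, that $0<\varepsilon<1$, and that the concave function $f$ depends only on the first $d$ coordinates, where $2\le d\le n$. Then a deterministic method finds $x\in S$ with*

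$$f(x)-f^*\le\varepsilon\Delta(q)\quad\text{for some }q\in S.$$

*It evaluates $f$ at most $(C/\varepsilon)^{(d-1)/2}$ times. Its cost is at most this number times a polynomial, and its storage is polynomial.*

The case $d=n$ places no restriction on the concave function $f$.

**Proof.** *Choice of coordinates.* Let $K$ be the projection of $S$ onto the first $d$ coordinates. Move the origin of $\mathbb R^d$ to the point $o$ of Theorem 3(a), and put $K_0=K\cap(-K)$. This body is symmetric, and we have a lower bound on its volume and an upper bound on its diameter. These give an inner ball for $K_0$ such that the logarithm of the ratio of outer to inner radius is polynomial.

Apply Theorem 3(b) to $K_0$, and change coordinates so that $E$ becomes the unit ball $B$ of $\mathbb R^d$. From now on $K=\Pi(S)$, where $\Pi$ is the resulting affine map. We claim that

$$\operatorname{vol}(K+K^\circ)\le(24a^2)^d\operatorname{vol}B.\tag{6}$$

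A maximal packing of translates of $\frac12K_0$ with centers in $K$ lies in $\frac32K$. Hence $\operatorname{cov}(K,K_0)\le12^d$ and $\operatorname{cov}(K,B)\le(12a)^d$. Both $B$ and $K^\circ$ lie in $(B\cap K_0)^\circ$. By the Blaschke–Santaló inequality for the symmetric body $B\cap K_0$,

$$\operatorname{vol}(K+K^\circ)\le(24a)^d\operatorname{vol}\big((B\cap K_0)^\circ\big)\le(24a)^d\frac{(\operatorname{vol}B)^2}{\operatorname{vol}(B\cap K_0)}.$$

Some translate of $K_0$ meets $B$ in volume at least $a^{-d}\operatorname{vol}B$. By symmetry and the Brunn–Minkowski inequality, so does $K_0$ itself. This proves (6).

*An auxiliary program.* For $w\in\mathbb R^d$, consider minimizing

$$\Phi_w(\zeta,t)=\tfrac12|\zeta-w|^2+\tfrac12t^2$$

over the cone $\{(\zeta,t):t\ge0,\ \zeta\in tK\}$. The minimizer $(\zeta(w),\tau(w))$ is the projection of $(w,0)$ onto this cone. Thus $\tau$ is positively homogeneous and has Lipschitz constant 1.

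The residual of the projection lies in the polar cone, so $(w-\zeta(w))\cdot z\le\tau(w)$ for all $z\in K$. If $\tau(w)\le1$, then $\zeta(w)\in K$ and $w-\zeta(w)\in K^\circ$. Consequently

$$\{w:\tau(w)\le1\}\subseteq K+K^\circ.\tag{7}$$

Write $\zeta=t\,\Pi(x)$ with $x\in S$. In the variables $(tx,t)$, the program minimizes a convex quadratic over the cone on $S$, which may be truncated at $t\le|w|+1$. Given $h>0$, the ellipsoid method finds $x_w\in S$ and $t_w>0$ whose value is within $h^2/2$ of the minimum. Strong convexity of $\Phi_w$ then gives

$$|t_w-\tau(w)|\le h.\tag{8}$$

*The search.* Start from a cube that contains $K+K^\circ$ and has half-diagonal at least 1. The known inner and outer balls let us choose it so that the logarithm of its size is polynomial. Treat a cube with center $w$ and half-diagonal $h$ as follows.

(a) Compute $x_w$ and $t_w$ to accuracy $h^2/2$. Discard the cube if $|t_w-1|>2h$.

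(b) If the cube is kept and $h>\sqrt\varepsilon/3$, treat its $2^d$ half-size subcubes in turn.

(c) If the cube is kept and $h\le\sqrt\varepsilon/3$, evaluate $f(x_w)$.

The method returns the best point evaluated. The depth of the recursion is polynomial, and only the current branch is stored. Each auxiliary program has polynomial cost. In particular, the storage is polynomial.

*The cost.* By (8) and the Lipschitz property, $|\tau-1|\le4h$ throughout a kept cube. By homogeneity, the set where this inequality holds has volume at most

$$\big[(1+4h)^d-\max\{0,1-4h\}^d\big]\operatorname{vol}\{\tau\le1\}.$$

The bracket is at most $8d\,5^{d-1}h$ for $h\le1$, and at most $(5h)^d$ for $h\ge1$. Each cube has volume $(2h/\sqrt d)^d\ge(h/3)^d\operatorname{vol}B$.

By (6) and (7), at most $C_1^d\max\{1,h^{-(d-1)}\}$ cubes of half-diagonal $h$ are kept, where $C_1$ is absolute. The last level has $h>\sqrt\varepsilon/6$, and each kept cube causes at most $2^d$ further tests. Since $d\le2(d-1)$, the stated bounds on evaluations and cost follow. They also cover the cost of Theorem 3.

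*The error.* Let $y$ satisfy $\max_{z\in K}y\cdot z=1$, let $z\in K$ attain this maximum, and put $w_0=z+y$. Expansion gives, for every $w$,

$$\Phi_w(\zeta,t)-\Phi_w(z,1)=\tfrac12(t-1)^2+(t-y\cdot\zeta)+\tfrac12|\zeta-z|^2-(w-w_0)\cdot(\zeta-z).\tag{9}$$

On the cone we have $t-y\cdot\zeta\ge0$. Taking $w=w_0$ in (9) shows that $\tau(w_0)=1$. By (8) and the Lipschitz property, no cube containing $w_0$ is discarded.

Consider a cube of the last level that contains $w_0$, and let $w$ be its center. At the computed point, the left side of (9) is at most $h^2/2$. Since $|w-w_0|\le h$, the last two terms on the right sum to at least $-h^2/2$. Hence

$$\tfrac12(t_w-1)^2+t_w\big(1-y\cdot\Pi(x_w)\big)\le h^2.$$

Both terms are nonnegative and $h\le\frac13$. So $t_w>\frac12$, and $y\cdot\Pi(x_w)\ge1-2h^2\ge1-\varepsilon$.

This holds for every such $y$. Therefore the convex hull of the images under $\Pi$ of the evaluated points contains $(1-\varepsilon)K$.

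Choose $q\in S$ with $\Pi(q)=0$, let $x^*$ solve P, and put $x'=(1-\varepsilon)x^*+\varepsilon q$. Since $f$ is a concave function of $\Pi(x)$, the returned point has value at most $f(x')$. Finally, $(1+\varepsilon)x^*=x'+\varepsilon(2x^*-q)$, so concavity gives

$$f(x')\le f^*+\varepsilon\,[f(x^*)-f(2x^*-q)]\le f^*+\varepsilon\Delta(q).\qquad∎$$

In the example of Section 3, $\Delta(q)\le2\Delta(p)$ for every feasible $q$. By Theorem 2, the cost in Theorem 4 for $d=n$ is therefore optimal apart from the value of $C$ and the polynomial factor.

**Corollary.** *Suppose that $r$ and $R$ are known and that $f$ is a given concave quadratic whose Hessian has rank $k\ge1$. For $0<\varepsilon<1$, a point $x\in S$ with*

$$f(x)-f^*\le\varepsilon\,\big(\max_Sf-f^*\big)$$

*can be found deterministically with polynomial storage, at a cost of $(C'/\varepsilon)^{k/2}$ times a polynomial. The constant $C'$ is absolute.*

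**Proof.** After an orthogonal change of variables, $f$ depends on $d=\min\{k+1,n\}$ coordinates. Every quadratic satisfies

$$f(z)-f(2z-q)=8f\Big(\frac{z+q}2\Big)-3f(q)-5f(z).$$

Hence $\Delta(q)\le8(\max_Sf-f^*)$ for all $q\in S$. Apply Theorem 4 with $\varepsilon/8$. ∎

This is the measure of error used by Vavasis [22]. His method for polyhedral constraints also covers indefinite objectives, and it solves about $(n(n+1)/\sqrt\varepsilon)^k$ convex programs when there are $k$ negative eigenvalues. The grids used for concave objectives have about $(k/\varepsilon)^{k/2}$ cells; see [9]. In the concave case, the corollary replaces the factor $k$ in the base by a constant and allows any convex body as the feasible set.
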